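# Can Traitors be Succinctly Traced with One-Way Functions? A Fully Black-Box Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the cryptographic assumptions behind the hardness of private data release. Dwork, Naor, Reingold, Rothblum and Vadhan proved that one-way functions make it hard to generate private synthetic data. For sanitizers with arbitrary output they relied on traitor tracing, and they asked for fully resilient schemes whose key and ciphertext lengths do not grow with the number of users. Such schemes are now known under stronger assumptions. We show that one-way functions do not yield them in a fully black-box way. Let $\kappa$ be a security parameter.

1. Consider a fully black-box construction of traitor tracing from one-way functions, with $k$-bit keys and $c$-bit ciphertexts. Suppose that it resists $n\le\mathrm{poly}(\kappa)$ colluders who may observe broadcasts, and that decryption is deterministic and takes only a key and a ciphertext. Then $k^2c^3\ge n/\kappa^{o(1)}$. Keys and ciphertexts may depend on the one-way function arbitrarily, and decryption may call it adaptively any polynomial number of times.

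2. For every concept class $\mathcal C$ over a universe $X$ that is evaluated in polynomial time with black-box access to a function, there is an oracle relative to which the function is one-way and yet $\mathcal C$ can be efficiently and privately sanitized, with accuracy on almost all concepts. A database of $\kappa^{\eta}\log^2|X|\log^3|\mathcal C|$ items suffices, for any constant $\eta>0$.

The earlier barrier of Tang and Zhang applies only to schemes whose keys are generated without calling the oracle.

**Keywords:** traitor tracing, differential privacy, black-box separations, one-way functions.

## 1 Introduction

We consider a curator who publishes a sanitization of a database, from which analysts estimate the fraction of items satisfying each concept in a class $\mathcal C$. Dwork *et al.* [DNRRV09] showed that, if one-way functions exist, an efficient private curator cannot in general produce *synthetic* data. This holds even when accuracy is required on only most concepts. For arbitrary data structures they needed *traitor tracing* [CFN94] with short keys and ciphertexts. In such a scheme every subscriber can decrypt a broadcast, and any working decoder built by a coalition exposes one of its members.

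They asked whether both lengths can be independent of the number of users. Up to polylogarithmic factors, the answer is yes under indistinguishability obfuscation [BZ14] and under learning with errors [GKW18]. From one-way functions we know how to make the keys short, by encrypting separately to each user. We also know how to make the ciphertexts short, using fingerprinting codes [BN08]. Can both be short?

Tang and Zhang [TZ17] proved $kc^2\ge\tilde\Omega(n)$ in the random oracle model, provided that keys are generated without querying the oracle. This excludes, for instance, keys that contain a signature or an encryption. Kowalczyk, Malkin, Ullman and Wichs [KMUW18] then obtained hardness of sanitizing from one-way functions, for accuracy on *all* concepts. Like [KMUZ16], they use a weak form of tracing in which the pirate builds its decoder before seeing any ciphertext.

**Traitor tracing:** We rule out fully black-box constructions with short keys and ciphertexts once the pirate may watch polynomially many broadcasts (Theorem 3.2). Such access is automatic in public-key schemes. There is no restriction on key generation, and the tracer may be unbounded and may read the decoder's code. Public parameters needed for decryption count as part of the key.

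**Sanitizing:** The same argument shows that the average-case hardness in [DNRRV09] does not extend to arbitrary outputs by a fully black-box use of one-way functions (Theorem 4.1).

| | Accurate on all concepts | Accurate on most concepts |
|---|---|---|
| Synthetic data | Hard [DNRRV09] | Hard [DNRRV09] |
| Arbitrary output | Hard [KMUW18] | No fully black-box hardness, Theorem 4.1 |

Table 1: (Roughly) what one-way functions imply, for databases of size a large polynomial in $\kappa$, $\log|X|$ and $\log|\mathcal C|$.

### 1.1 A Pirate That Cannot Invert

Suppose that two disjoint coalitions output nearly the same distribution of decoders. Then no tracer succeeds against both. An easy way to achieve this is to search all $2^k$ keys for one that decrypts the observed broadcasts. But that search also inverts the one-way function. As in Simon's separation [Sim98], we need an exponential-time attack that is useless for inversion.

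Our pirate searches over *patched keys*: keys together with a few overridden oracle values. The search is a random walk on a weighted tree. Whenever a candidate reads a point of the oracle, we cap its weight at a polynomial multiple of the weight it would have had if the answer were withheld. Consequently a preimage planted at a random point cannot attract the walk.

The cap is lifted only at *popular* points, which many of the coalition's own keys query. An inverter could have found these by itself. Two random coalitions nearly agree on them, and a random popularity threshold, as in [ILPS22], makes the two walks nearly agree.

### 1.2 Why Popular Points Suffice

The main work is to show that working decoders retain enough weight under the caps. Decryption may make far more than $n$ queries, so we cannot afford to pay for each one. We use two tools.

The first tool visits all very popular points with little advice, even when an adversary withholds answers at unpopular ones. It asks the likely queries of a pool of users, in the manner of Impagliazzo and Rudich [IR89], and takes a hint whenever it would miss a point common to several pools. We bound the cost of the hints by an inclusion–exclusion inequality for relative entropy. This plays the role of Shearer's lemma for sets that are chosen adaptively.

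The second tool shows that, once these points are known, some user's key depends sharply on few others. We scan that user's computation backwards and erase each point whose value is too predictable. Many erasures would compress the oracle. The argument is related to those of Gennaro and Trevisan [GT00] and Unruh [Unr07].

## 2 Preliminaries and Definitions

We write $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy. Entropies are in nats. Asymptotics are in $\kappa$, and inequalities are claimed for large $\kappa$.

### 2.1 Traitor Tracing and Sanitizers

A *construction* consists of algorithms *Setup*, *Enc*, *Dec* and *Trace* with oracle access to a function $f$.

- *Setup* outputs a master key and $k$-bit keys for at least $n$ users, where $n=n(\kappa)\le\mathrm{poly}(\kappa)$.
- *Enc* is stateless. It uses the master key to encrypt a bit as a $c$-bit ciphertext.
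- *Dec* is deterministic, runs in time $\mathrm{poly}(\kappa)$, and receives only $1^\kappa$, a user key and a ciphertext. For every $f$, each user decrypts correctly except with negligible probability.
- *Trace* receives the master key and a decoder, and outputs a user or $\perp$.

A *pirate* chooses at most $n$ users. It receives their keys, along with polynomially many random bits and their encryptions, and outputs a polynomial-size decoder with $f$-gates. It *wins* if the decoder decrypts a fresh encryption of a random bit with probability at least $0.9$, and *Trace* does not name a member of the coalition.

**Definition 2.1** (Fully Black-Box, following [RTV04])**.** The construction is *fully black-box and $n$-resilient* if some probabilistic polynomial-time oracle algorithm has the following property. Given oracle access to any $f$ and any pirate, however inefficient, that wins with probability at least $1/4$ for infinitely many $\kappa$, it inverts $f$ with non-negligible probability.

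A sanitizer $A$ is *$(\varepsilon,\delta)$-differentially private* [DMNS06] if $\Pr[A(x)\in S]\le e^\varepsilon\Pr[A(x')\in S]+\delta$ for all sets $S$ and all databases $x,x'$ differing in one item. It has *$(\alpha,\beta,\gamma)$-utility* if, on every database, with probability at least $1-\beta$ it estimates the fractional counts of all but a $\gamma$ fraction of the concepts to within $\alpha$.

### 2.2 The One-Way Function

Let $F$ assign to every finite string, called a *point*, an independent infinite random string. For $z\in\{0,1\}^\lambda$, put $d=\min(\lambda,\lceil\log^2\lambda\rceil)$. Let $f(z)$ be the first $3d$ bits of $F(z_1\ldots z_d)$, followed by $z_{d+1}\ldots z_\lambda$. We write $F[u\mapsto y]$ for $F$ with its value at $u$ replaced by $y$.

**Definition 2.2** (Insensitivity)**.** A randomized procedure $B^F$, whose input includes $1^\kappa$, is *insensitive* if for every input, every $F$, every $d$ and every $y$,
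$$\mathbb E_{u\in\{0,1\}^d}\ \mathrm{TV}\big(B^F,B^{F[u\mapsto y]}\big)\le \mathrm{poly}(\kappa)\,2^{-d}.$$

**Claim 2.1.** *If $B$ is insensitive, then almost surely $f$ is one-way against probabilistic polynomial-time algorithms with oracle access to $f$ and $B^F$. This also holds if $B$'s coins are fixed in advance, independently for each input.*

*Proof.* Fix an inverter and a length $\lambda$. Choose $F$, a point $u\in\{0,1\}^d$ and a value $y$ independently. Form the challenge from $y$ and a random suffix. With oracles built from $F[u\mapsto y]$, this is the inversion experiment.

With oracles built from $F$, the inverter's view is independent of $u$, so it names $u$ with probability at most $2^{-d}$. Couple the two executions call by call. The calls made under $F$ are independent of $u$, so the executions diverge with probability $\mathrm{poly}(\lambda)2^{-d}$. A preimage that does not begin with $u$ exists with probability at most $2^{-2d}$.

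The expected success probability is therefore $\mathrm{poly}(\lambda)2^{-d}$. Now apply Markov's inequality and the Borel–Cantelli lemma to each of the countably many inverters. □

## 3 The Lower Bound for Traitor Tracing

Fix *Dec* and a polynomial $T\ge\kappa$ bounding $k$, $c$, $n$ and the running time of *Dec*. Put
$$L=3\lceil\log^2T\rceil,\qquad m=kL^5 .$$
Decryption touches only the set $\mathcal U$ of points of length at most $L/3$, and only the first $L$ bits of each value. So for a given $\kappa$ we regard $F$ as a function from $\mathcal U$ to $\Sigma=\{0,1\}^L$.

A *sample* is a list of $m$ ciphertexts, each labeled with a bit. A *patched key* is a key together with a list of pairs $(u,a)\in\mathcal U\times\Sigma$, called patches. It decrypts by running *Dec* with $a$ in place of $F(u)$. It *fits* a sample if it has at most $kL^{3.5}$ patches and disagrees with at most $kL^{3.5}$ labels.

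There are only $2^{O(kL^{4.5})}=2^{o(m)}$ patched keys with that few patches. Hoeffding's inequality and a union bound give the usual Occam bound: for fixed $F$ and an i.i.d. sample, with probability $1-o(1)$ each of them has true error within $o(1)$ of its sample error.

Our main technical result is the following. Its proof occupies Appendices A–C.

**Theorem 3.1.** *Fix $\eta>0$. There is an insensitive procedure $\mathit{Ghost}^F$ that maps $n$ keys and a sample to a patched key, with the following guarantee whenever $n\ge\kappa^\eta k^2c^3$.*

*For all but an $O(e^{-L})$ fraction of oracles $F$, take any sample and any list of between $n$ and $T$ keys, each disagreeing with at most $kL^3$ labels. Then there is a distribution $\nu$ on patched keys such that:*

1. *A draw from $\nu$ fits the sample with probability $1-o(1)$.*
2. *For a uniformly random $n$-element sublist $S$, we have $\mathbb E_S\,\mathrm{TV}(\mathit{Ghost}^F(S),\nu)=o(1)$.*

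*The $o(1)$ terms do not depend on $F$, the sample or the list.*

**Theorem 3.2.** *Every fully black-box $n$-resilient construction, in the sense of Section 2.1, satisfies $k^2c^3\ge n/\kappa^\eta$ for every constant $\eta>0$ and all large $\kappa$.*

In particular, $k$ and $c$ cannot both be bounded by a fixed polynomial in $\kappa$ and $\log n$: take $n$ to be a large power of $\kappa$.

*Proof.* Suppose the inequality fails for infinitely many $\kappa$. For these, Theorem 3.1 applies with $n'=\lfloor n/2\rfloor$ in place of $n$ and $\eta/2$ in place of $\eta$. The pirate corrupts a random half $S$ of the first $2n'$ users, observes $m$ broadcasts, and runs *Ghost*.

With probability $1-o(1)$, the oracle satisfies Theorem 3.1 and all $2n'$ keys decrypt the whole sample correctly. The output then fits the sample with probability $1-o(1)$. By the Occam bound, its error is $o(1)$.

Now fix the oracle, the keys and the sample. A draw from $\nu$ is independent of $S$, so the user that *Trace* names on it lies in $S$ with probability at most $1/2$. On the pirate's output this probability is therefore at most $1/2+o(1)$. Hence the pirate wins with probability at least $1/2-o(1)$.

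Fix the coins of *Ghost* independently for each input. For each large $\kappa$ under consideration, with probability at least $1/4$ over $F$ and these coins, the winning probability is at least $1/4$. By Fatou's lemma this happens infinitely often with probability at least $1/4$. By Claim 2.1, $f$ is almost surely one-way in the presence of the pirate. This contradicts Definition 2.1. □

## 4 Sanitizing with Arbitrary Output

**Theorem 4.1.** *Let items be $k_0$-bit strings and concepts be $c_0$-bit strings, evaluated by a deterministic $\mathrm{poly}(\kappa)$-time algorithm with oracle access to $f$. Fix constants $\varepsilon,\eta>0$ and a database size $n$ with $\kappa^\eta k_0^2c_0^3\le n\le\mathrm{poly}(\kappa)$. There are a function $f$ and a randomized oracle $A$ such that:*

1. *$f$ is one-way against probabilistic polynomial-time algorithms with access to $f$ and $A$.*
2. *$A$ is an $(\varepsilon,\mathrm{neg}(\kappa))$-differentially private sanitizer with $(o(1),o(1),o(1))$-utility. Its output is evaluated in polynomial time with access to $f$.*

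The proof follows the known passage from replicability to privacy [GKM21, BGH+23]. It uses *correlated sampling* [Hol09]: all distributions on a finite set can be sampled from shared randomness so that the samples from any two differ with probability at most twice their total variation distance.

*Proof.* **The sanitizer.** Take $T$ to be a large enough polynomial. A "key" is a tuple of $L^7$ items. A "ciphertext" is a concept together with a threshold $\tau\in\{1/L^3,2/L^3,\ldots,1\}$. *Dec* reports whether the concept's fractional count on the tuple is at least $\tau$. Let $k$ and $c$ be the resulting lengths, and put $n'=\lceil\kappa^{\eta/2}k^2c^3\rceil$. Then $L^8n'\le n$.

The sanitizer proceeds as follows.

1. Form $Ln'$ keys from disjoint random sets of rows, and split them at random into $L$ groups of $n'$.
2. Draw $m$ uniform ciphertexts. Label each by comparing its threshold with the true fractional count plus Laplace noise of scale $2m/(\varepsilon n)$.
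3. Let each group cast a vote, drawn from its *Ghost* distribution by correlated sampling.
4. Release the most frequent vote if its count, plus Laplace noise of scale $2/\varepsilon$, is at least $3L/4$. Otherwise fail.

A concept's count is estimated by averaging the released patched key's answers over all thresholds.

**Privacy.** The labels are $\varepsilon/2$-differentially private. Given the labels, the grouping and the shared randomness, one item affects at most one vote. If some candidate has more than $L/2+1$ votes on either of two neighboring databases, it leads on both, and the final test is $\varepsilon/2$-differentially private. Otherwise both executions fail except with probability $e^{-\Omega(L)}$, which is negligible.

**Utility.** By the Borel–Cantelli lemma, almost every $F$ satisfies Theorem 3.1 for all large $\kappa$. Except with negligible probability, every key's count and every noisy count is within $L^{-3}$ of the truth on all sampled concepts. A key or label can then differ from the true bit only if the threshold is within $L^{-3}$ of the true count. By Markov's inequality, with probability $1-O(1/L)$ this happens for at most $m/L^2=kL^3$ ciphertexts.

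Theorem 3.1 now applies. With probability $1-o(1)$, at least $0.9L$ votes equal the correlated sample from $\nu$, which fits the labels and is released. By the Occam bound it predicts the true bit with error $o(1)$. So the mean error of its estimates, over all concepts, is $o(1)$.

**One-wayness.** Computing the labels takes polynomially many queries. If these miss the changed point, each vote changes with probability at most twice the change in its *Ghost* distribution. So $A$ is insensitive, and Claim 2.1 applies. □

## 5 Conclusions and Open Problems

We have shown that fully black-box use of one-way functions gives neither short traitor tracing against pirates who observe broadcasts, nor average-case hardness of sanitizing large databases.

We do not know that the exponents in $k^2c^3$ are optimal. The constructions mentioned in the Introduction have $c\approx n$ or $k\approx n^2$, which leaves a polynomial gap.

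Our pirate makes super-polynomially many oracle queries. Unlike the bound of [TZ17], ours therefore does not exclude schemes proved secure directly in the random oracle model. It also does not address collision-resistant hashing, public-key encryption or non-black-box techniques. Can any of these give short traitor tracing?

## A The Walk

**Parameters.** Choose a constant integer $j$ with $T^4=o(\kappa^{\eta j/2})$, and put
$$g=cL^2,\qquad s=30gL,\qquad n_0=kcL^6,\qquad J=6\cdot4^{j+1},$$
$$t=sL^2mT^2,\qquad Q=t^{4J},\qquad M=Q^2,\qquad \Lambda=M^{30J}.$$
All of these are polynomially bounded in $\kappa$. In particular $\ln M=o(L)$. Implied constants may depend on $j$.

Fix a sample. The *run* of a key decrypts all $m$ ciphertexts, remembering answers so that no query is repeated. Its *view* is the set of points that it queries. A *pool* is a tuple of $sL^2$ keys. Its run executes all of them, again without repeating a query, and is padded with dummy steps to length $t$.

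### A.1 The Tree

Our tree has positive weights on its edges and positive values at its leaves. Consider an internal node whose children have values $V_i$ and edge weights $w_i$. It is of one of two kinds.

- A *sum node* has value $V=\sum_iw_iV_i$. The walk moves to child $i$ with probability $w_iV_i/V$.
- A *harmonic node* has value given by $1/V=\sum_iw_i/V_i$. The walk moves to child $i$ with probability $w_iV/V_i$.

The tree depends on the sample, on $F$, on a set $K\subseteq\mathcal U$ of *exempt* points, and on a parameter $\theta\in[1,2]$. Every "choice" below is a sum node.

**Queries.** A query to $u$ is either answered with $F(u)$ or refused. It is represented by a sum node with two edges. An edge of weight $1/M$ leads to refusal. An edge of weight $1$ leads to a harmonic node. The harmonic node has an edge of weight $1$ to the answer and, only if $u\notin K$, an edge of weight $1/\Lambda$ to a second copy of the refusal subtree. Thus
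$$V=\frac{V_{\rm ref}}M+\left(\frac1{V_{\rm ans}}+\frac{\mathbf 1[u\notin K]}{\Lambda V_{\rm ref}}\right)^{-1}.\tag{1}$$
No path queries a point twice. The tree depends on $F$ only through these answers.

**Exploration.** First choose a pool, each with weight $2^{-sL^2k}$. Then, for $i=1,\ldots,t$:

1. Let $\pi_i$ be the distribution of the pool's $i$-th query under a uniform oracle, conditioned on the answers and hints so far. A *hint* at step $i'$ asserts the identity of the $i'$-th query. If the conditions are contradictory, take any fixed distribution.
2. Choose no hint, with weight $1$, or a hint $v$, with weight $\pi_i(v)/M$.
3. Query the hint, if any, and all points $u$ with $\pi_i(u)\ge1/Q$, in a fixed order. Skip dummy steps and points queried before.

**Decryption.** Next come $g$ rounds. In each, choose a key with weight $2^{-k}$ and simulate its run. To *draw* is to choose a value in $\Sigma$, each with weight $2^{-L}$, for use in this round only.

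When the run needs the value of $u$, choose to draw, with weight $1/M$, or to consult the oracle, with weight $1$. To consult, query $u$ unless the path has already done so. Use the answer if there is one, and draw if $u$ was refused.

The *cost* of a round is its number of draws plus its number of disagreements with the labels. A leaf has value $\exp(-\theta\cdot\text{total cost})$. The depth of the tree is at most $M$.

The walk outputs the key of a uniformly random round, patched with that round's draws. Write $\mu_K$ for its output distribution and $V_K$ for the value of the root.

### A.2 Stability

**Lemma A.1.**

1. *$V_K\le e$.*
2. *If $K\subseteq K'$, then $V_K\le V_{K'}$ and $\mathrm{TV}(\mu_K,\mu_{K'})\le\sqrt{\ln(V_{K'}/V_K)}$.*
3. *Changing $F$ at one point $u\notin K$ changes $\mu_K$, in total variation, by at most $3\Lambda M^2$ times the probability that the original walk queries $u$.*
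4. *The expected total cost of the walk is $-\frac{d}{d\theta}\ln V_K$.*

*Proof.* **Part 1.** The weights at a sum node total at most $1+1/M$. A harmonic node has value at most $V_{\rm ans}$. Leaves have value at most $1$.

**Part 2.** The tree for $K'$ arises by deleting some children of harmonic nodes. Let $V,V'$ be the two values of a common node, and let $P,P'$ be the laws of the two walks from it. We claim that
$$\sum_{\text{paths}}\sqrt{PP'}=\sqrt{V/V'}.$$
This holds at leaves. By induction, at a sum node the left side is
$$\sum_i w_i\sqrt{\frac{V_iV_i'}{VV'}}\sqrt{\frac{V_i}{V_i'}}=\frac{V}{\sqrt{VV'}}.$$
At a harmonic node, summing over the surviving children, it is
$$\sum_i w_i\sqrt{\frac{VV'}{V_iV_i'}}\sqrt{\frac{V_i}{V_i'}}=\frac{\sqrt{VV'}}{V'}.$$
This proves the claim. The left side is at most $1$, so $V\le V'$. By Cauchy–Schwarz, $\mathrm{TV}(P,P')^2\le1-V/V'\le\ln(V'/V)$.

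**Part 3.** Let $q(v)$ be the probability that the original walk from $v$ queries $u$. Let $V^*$ denote the changed values. For nodes not below a query to $u$, we claim that
$$\max\{V^*(v)/V(v),\ V(v)/V^*(v)\}\le1+\Lambda M\,q(v).$$
At a query to $u$, the value $V_{\rm ref}$ is unchanged. By (1), both values lie between $V_{\rm ref}/M$ and $V_{\rm ref}/M+\Lambda V_{\rm ref}$, which gives the claim there. At any other internal node, each of the two ratios is an arithmetic or harmonic mean of the corresponding ratios at the children, weighted by the original transition probabilities. A harmonic mean is at most the arithmetic mean, so the claim follows by induction.

Before $u$ is queried, the transition from $v$ to $v'$ therefore keeps at least a $1-\Lambda M(q(v)+q(v'))$ fraction of its probability. A coupling of the two walks fails at $v$ with probability at most $2\Lambda Mq(v)$. Summing over at most $M$ steps, and adding the probability of querying $u$, gives at most $(2\Lambda M^2+1)\,q(\text{root})$.

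**Part 4.** At both kinds of node, the derivative of $\ln V$ is the average of the derivatives of the $\ln V_i$ under the transition probabilities. □

## B The Value of the Tree Is Large

A *history* $\omega$ records the outcome of exploration: the pool, the hints, the refusals and the answers. Let $H(\omega)$ be the set of answered points and $R(\omega)$ the number of refusals. Let $w(\omega)$ be $M^{-R(\omega)}$ times the weights of the pool and hints chosen. As in Lemma A.1(1), for any oracle the histories that agree with it have total $w$ at most $e$. Put
$$B=m(c+1)+(j+1)sL^2k+L=O(kcL^5).$$

### B.1 Exploration

Given $F$ and pools $P_0,\ldots,P_j$, let $I$ be the intersection of their views. A history is *guided* if:

- it chooses $P_0$, agrees with $F$, and refuses no point of $I$;
- at step $i$ it hints the true $i$-th query $u_i$ of $P_0$ if $u_i$ lies in $I$, has not been queried, and has $\pi_i(u_i)<1/Q$;
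- it takes no other hints.

A guided history is determined by the positions of its refusals. In a guided history, every $u_i\in I$ has been answered by the end of step $i$. In particular $I\subseteq H(\omega)$.

**Lemma B.1.** *For all but a $4e^{-L}$ fraction of oracles, for all samples and pools, every guided history satisfies*
$$\ln(1/w(\omega))\le7JB+13J\,R(\omega)\ln M.$$

We first need an inequality. For a measure $\mu$ on $\Sigma$ of mass $|\mu|\le1$, put $D(\mu)=|\mu|\cdot\mathrm{KL}(\mu/|\mu|\,\|\,\text{uniform})$, with $D(0)=0$.

**Claim B.2.** *If a probability measure $\mu$ equals $\sum_{i=1}^N\pm\mu_i$, where each $\mu_i$ is a measure of mass at most $1$, then $D(\mu)\le3N\sum_iD(\mu_i)$.*

*Proof.* For $x\ge-1$ let
$$\phi(x)=(1+x)\ln(1+x)-x=x^2\int_0^1\frac{1-y}{1+xy}\,dy.$$
The function $\phi$ is convex. The ratio $\phi(x)/x^2$ is decreasing, equals $1$ at $-1$, and exceeds $1/3$ at $1$. Hence $\phi(|x|)\le\phi(x)\le3\phi(|x|)$ and $\phi(N|x|)\le N^2\phi(|x|)$.

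Put $\delta=|\Sigma|\mu-1$ and $\delta_i=|\Sigma|\mu_i-|\mu_i|$, so that $\delta=\sum\pm\delta_i$. Pointwise,
$$\phi(\delta)\le3\phi\Big(\sum_i|\delta_i|\Big)\le\frac3N\sum_i\phi(N|\delta_i|)\le3N\sum_i\phi(\delta_i).$$
Now average over $\Sigma$. We have $D(\mu)=\mathbb E\,\phi(\delta)$. By convexity, $D(\mu_i)=|\mu_i|\,\mathbb E\,\phi(\delta_i/|\mu_i|)\ge\mathbb E\,\phi(\delta_i)$. □

*Proof of Lemma B.1.* Fix the sample, the pools and a *script*. A script lists $r$ steps at which hints are given and $R$ positions at which queries are refused. For every oracle it defines a history, in which the hints are the true queries of $P_0$. Let $\sigma$ be the sum of $\ln(1/\pi_i(u_i))$ over the hinted steps. If the history is guided, then $\sigma\ge r\ln Q$. We show that
$$\Pr_F[\text{the history is guided and }\sigma\ge X]\le e^{-X/J}.\tag{2}$$
Let this event have probability $e^{-\Delta}>0$, and condition $F$ on it. Then $F$ has entropy $|\mathcal U|\ln|\Sigma|-\Delta$.

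**The transcript.** List the hints and answers in order. Append, as further answers, the values of all remaining points in a fixed order. The transcript determines $F$. Each prefix determines whether a hint or an answer comes next, and which point is answered.

Let $D_e$ be the expected divergence from uniform of the $e$-th answer, given the preceding transcript. By the chain rule, the conditional entropies of the hints sum to $\sum_eD_e-\Delta$.

Under an unconditioned oracle, $\pi_i$ is exactly the law of the hint given the preceding transcript. By the chain rule for relative entropy, $\mathbb E\sigma$ exceeds the sum of the hints' conditional entropies by at most $\Delta$. Thus
$$\mathbb E\sigma\le\sum_eD_e.$$

**Revealing some pools.** For $l\ge1$, let $E_{e,l}$ be the event that the point of the $e$-th answer is outside the view of $P_l$. Let $E_{e,0}$ be the event that this point is not the query $u_i$ of any step completed before that answer. The history is guided, so at least one of these $j+1$ events occurs. Otherwise the point would be some $u_i\in I$, and would have been answered earlier.

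Fix a nonempty $S\subseteq\{0,\ldots,j\}$ and enrich the transcript as follows. At the start, reveal the runs of the pools $P_l$ with $l\in S\setminus\{0\}$. If $0\in S$, also reveal $F(u_i)$ at the end of each step $i$. The $e$-th answer now reveals a new value exactly on the event $E_{e,S}=\bigcap_{l\in S}E_{e,l}$.

Each hint is now either determined or one of at most $t$ known points. The chain rule therefore gives
$$\sum_eD_{e,S}\le\Delta+r\ln t.$$
Here $D_{e,S}$ is the expectation of $\mathbf 1[E_{e,S}]$ times the divergence from uniform of the $e$-th answer, given the enriched prefix.

**Inclusion–exclusion.** Given an original prefix, let $\mu$ be the law of the $e$-th answer, and let $\mu_S$ be its restriction to the event $E_{e,S}$. By convexity, $\mathbb E\,D(\mu_S)\le D_{e,S}$. Since the events $E_{e,l}$ cover the space,
$$\mu=\sum_{S\ne\emptyset}(-1)^{|S|+1}\mu_S.$$
There are fewer than $2^{j+1}$ terms. Claim B.2 gives
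$$\mathbb E\sigma\le3\cdot4^{j+1}(\Delta+r\ln t)\le\tfrac J2\Delta+\tfrac18\mathbb E\sigma .$$
So $X\le\mathbb E\sigma\le J\Delta$, which proves (2).

**The union bound.** There are at most $e^{B-L}$ choices of sample and pools, and at most $t^rM^R$ scripts with given $r$ and $R$. Apply (2) with $X=J(B+r\ln(2t)+R\ln(2M))$. Outside a $4e^{-L}$ fraction of oracles, every guided history has
$$\sigma\le J(B+2r\ln t+2R\ln M).$$
Since $2Jr\ln t\le\sigma/2$, this gives $\sigma\le2JB+4JR\ln M$. Finally, $r\ln M\le2\sigma$, so $\ln(1/w(\omega))\le B+3\sigma+R\ln M$. □

### B.2 One Round of Decryption

Fix a history $\omega$, write $H=H(\omega)$, and let $Z$ be a set of *blocked* points. We define a pessimistic value $U_Z$ on the decision tree of a key's run.

At a leaf, $U_Z$ is $e^{-2\cdot\text{disagreements}}$. At a node $v$ that queries $u$, let $va$ be the child for answer $a$, and put $\bar U(v)=e^{-3}\,\mathbb E_{a\in\Sigma}U_Z(va)$. Then
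$$U_Z(v)=\begin{cases}U_Z(vF(u))&u\in H,\\[2pt] \bar U(v)/M&u\in Z\setminus H,\\[2pt] \bar U(v)/M+\Big(\dfrac1{U_Z(vF(u))}+\dfrac1{\Lambda\bar U(v)}\Big)^{-1}&\text{otherwise.}\end{cases}$$
Write $U_Z(x)$ for the value at the root of the run of key $x$.

These rules are monotone and homogeneous, and a run never repeats a query. Three facts follow.

- Enlarging $Z$ cannot increase $U_Z$.
- $U_Z(v)$ does not depend on the oracle's values on $Z\setminus H$, or at points queried above $v$.
- Changing the oracle at one point outside $H$ changes $U_Z$ by a factor of at most $1+\Lambda M$.

Given a list of keys, the *popularity* of a point is the fraction of the keys whose views contain it.

**Lemma B.3.** *For all but an $e^{-L}$ fraction of oracles $F$, the following holds. Take any sample and any nonempty list of at most $T$ keys, each with at most $kL^3$ disagreements. Take any history $\omega$ agreeing with $F$ such that all points outside $H(\omega)$ have popularity at most $1/(sL)$. Take any $N\subseteq\mathcal U$. Then some key $x$ in the list has*
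$$\ln\frac1{U_N(x)}\le2kL^3+\frac{30\,\Theta}s,$$
*where*
$$\Theta=\ln\frac1{w(\omega)}+m(c+1)+L(|N|+1)+s(k+L).$$

**Intuition.** If every key has a small value, then we can erase many oracle values that $U$ itself predicts. The sample and the history are described only once, and their cost is shared among up to $s$ keys.

*Proof.* Call $F$ *bad* if the statement fails, and fix a counterexample for each bad $F$. Number the points by integers of size at most $2^L$. The listed keys query at most $M$ points in total, and the difference of two such points has fewer than $L$ distinct prime factors. So some prime $p\le M^4$ gives these points distinct residues. Fix such a prime.

**Erasing.** Start with $G=F$ and process keys one at a time. For each, let $Z$ consist of $N$ and all points congruent modulo $p$ to a point erased for an earlier key. Choose a listed key $x$ whose true view contains the fewest points of $Z\setminus H$. Call this number $h_x$.

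Scan the true run of $x$ from its last query to its first. At a node $v$ that queries $u\notin H\cup Z$, compute
$$\rho=\frac{U_Z(vF(u))}{\mathbb E_aU_Z(va)},$$
with $U_Z$ evaluated under the current oracle $G$. If $\rho>\Lambda/M^2$, *erase* $u$ by giving $G(u)$ a fresh uniform value.

Let $S_x$ be the sum of $\ln\rho$ over the points erased for $x$. Stop after the first key at which the total of the $S_x$ reaches $8\Theta$.

**At most $s$ keys are processed.** Before we stop, at most $\Theta$ points have been erased, and $|N|\le\Theta$. By the choice of $p$ and the popularity bound,
$$h_x\le2\Theta/(sL).$$

Erasures made later in the scan do not affect the values already computed, since they concern points queried higher in the tree. Consider one step up the true run. The value decreases by a factor of at most:

- $1+1/M$, at a point that is neither erased nor in $Z\setminus H$;
- $e^3M2^L\le e^L$, at a point of $Z\setminus H$;
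- $e^3M\rho$, at an erased point.

Restoring the true oracle loses at most a further factor $1+\Lambda M$ for each point erased for $x$. Points erased for earlier keys lie in $Z\setminus H$ and do not matter. Since $e^3M(1+\Lambda M)\le\rho^2$ at each erased point,
$$\ln\frac1{U_N(x)}\le\ln\frac1{U_Z(x)}\le2kL^3+1+Lh_x+3S_x .$$
The left side exceeds $2kL^3+30\Theta/s$, and $\Theta/s\ge1$. Hence $S_x\ge9\Theta/s$, and we stop within $s$ keys.

**Recovering the oracle.** Consider the following randomized procedure, which receives only an oracle $G$. It guesses:

- the sample, uniformly;
- a history agreeing with $G$, with probability $w(\omega)/e$;
- the set $N$, with probability at least $2^{-1-(L+1)|N|}$;
- the prime $p$, the number of keys, the keys, and the number of erasures for each;
- the step number and residue of each erased point.

The guesses in the last two items are uniform, with counts and step numbers ranging over $M$ values, and $p$ and the residues over $M^4$ values.

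The procedure then treats the keys in reverse order, running each one forwards. At a point of $Z\setminus H$ it guesses the answer uniformly. At an erased step it chooses $a$ with probability proportional to $U_Z(va)$, evaluated under its current oracle, and writes $a$ into the oracle. Elsewhere it uses its current oracle. Finally it outputs that oracle.

Suppose $G$ was obtained from a bad $F$ by $b$ erasures. Then $G$ agrees with $\omega$, because no point of $H$ was erased. If all guesses so far are right, then at an erased step the procedure computes the same values $U_Z(va)$ as the scan did. It therefore restores $F(u)$ with probability $2^{-L}\rho$.

The step number and residue are right with probability at least $M^{-5}\ge\rho^{-1/2}$. The answers at blocked points are all right with probability at least $e^{-2\Theta}$. The remaining guesses are all right with probability at least $e^{-\Theta}$. Since $\sum\ln\rho\ge8\Theta$, the procedure outputs $F$ with probability at least
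$$2^{-Lb}\,e^{4\Theta-3\Theta}\ge2^{-Lb}e^{L}.$$

**Counting.** An execution of the erasing process with $b$ erasures has probability $2^{-Lb}$. Distinct executions on the same $F$ produce distinct oracles $G$, since they first differ in the fresh value of a point that is never erased again.

Now run the recovery procedure on a uniform $G$. Summing over executions, it outputs each bad $F$ with probability at least $e^L|\Sigma|^{-|\mathcal U|}$. So at most an $e^{-L}$ fraction of the oracles are bad. □

### B.3 Putting the Two Phases Together

**Lemma B.4.** *Let $F$ satisfy Lemmas B.1 and B.3, and take a sample, a list and $n$ as in Theorem 3.1. If $K$ contains every point of popularity at least $(n_0+1)^2L/n$, then for all $\theta\in[1,2]$ we have $V_K\ge e^{-\ell}$, where $\ell=O(kcL^5)$.*

*Proof.* **The pools.** Choose $j+1$ pools by sampling keys independently from the list. At most $T^4$ points have nonzero popularity.

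A point of popularity above $1/(sL)$ is missed by a given pool with probability at most $e^{-L}$. A point outside $K$ is queried by a given pool with probability at most
$$sL^2(n_0+1)^2L/n=O(L^{18}\kappa^{-\eta})\le\kappa^{-\eta/2}.$$
By the choice of $j$, we can fix pools for which $I\subseteq K$ and $I$ contains every point of popularity above $1/(sL)$. Lemma B.3 then applies to every guided history.

**The rounds.** Fix a guided history $\omega$, and put
$$\xi=3kL^3+\frac{\ln(1/w(\omega))+B}{g}.$$
Since $s=30gL$, Lemma B.3 gives, for every $N$, a key $x$ with
$$2^{-k}U_N(x)\ge e^{-\xi-|N|/g}.$$

Consider a node below $\omega$ at which $i$ rounds remain and $N$ is the set of points refused so far. We claim that its value, ignoring costs already incurred, is at least $e^{-i(\xi+|N|/g)}$. This is clear for $i=0$.

For $i\ge1$, choose the key $x$ above, and put $W=e^{-(i-1)(\xi+|N|/g)}$. Each new refusal in this round is followed by a draw, and lowers the inductive bound by a factor of at most $e$. So if the round ends after $a$ draws, the value there is at least $We^{-3a}e^{-2\cdot\text{disagreements}}$.

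Induct backwards through the round. At a node $v$ of the run, after $a$ draws, the value is at least $We^{-3a}U_N(v)$. Indeed, the option to draw supplies the term $\bar U(v)/M$. Consulting an answered point supplies the full value of the true child. Consulting an unqueried point supplies at least the harmonic term, by (1). This proves the claim.

Taking $i=g$, the value $V(\omega)$ at the end of exploration satisfies
$$\ln\frac1{V(\omega)}\le3gkL^3+\ln\frac1{w(\omega)}+B+R(\omega).$$

**The root.** At each sum node of the exploration phase, keep a single term: the guided choice or, at a query, the harmonic child. Expanding the harmonic nodes gives
$$\frac1{V_K}\le\sum_{\omega\text{ guided}}\frac{\Lambda^{-R(\omega)}}{w(\omega)V(\omega)}.$$
Only guided histories occur, because harmonic nodes refuse only points outside $K\supseteq I$.

By Lemma B.1 and the bound on $V(\omega)$,
$$\ln\frac1{w(\omega)V(\omega)}\le O(kcL^5)+27J\,R(\omega)\ln M.$$
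At most $M^R$ guided histories have $R$ refusals, and $\Lambda=M^{30J}$. So the sum is at most $e^{O(kcL^5)}\sum_{R\ge0}M^{-R}=e^{O(kcL^5)}$. □

## C Proof of Theorem 3.1

**The procedure.** Given $n$ keys $S$ and a sample, *Ghost* computes the view of each key. It chooses $\theta\in[1,2]$ and $i\in\{1,\ldots,n_0\}$ uniformly. Let $K_i(S)$ be the set of points that lie in at least $i^2L$ of the views. *Ghost* outputs a draw from $\mu_{K_i(S)}$.

**Insensitivity.** At most $nmT$ points lie in the views. Changing $F$ at any other point $u$ leaves $K_i(S)$ unchanged, and $u\notin K_i(S)$. The walk queries at most $M$ points. By Lemma A.1(3), the average change over $u\in\{0,1\}^d$ is at most $(nmT+3\Lambda M^3)2^{-d}$.

**The reference distribution.** Let $F$ satisfy Lemmas B.1 and B.3, which excludes at most a $5e^{-L}$ fraction of oracles. For the given list, let $K_i$ be the set of points of popularity at least $i^2L/n$. Let $\nu$ be the average of $\mu_{K_{i+1}}$ over $\theta$ and $i$. By Lemmas A.1(1) and B.4,
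$$-\ell\le\ln V_{K_i}\le1\qquad\text{for }0\le i\le n_0+1.$$

**Fit.** Integrate Lemma A.1(4) over $\theta\in[1,2]$. The expected total cost under $\nu$ is at most $\ell+1$. A random round therefore has expected cost at most $(\ell+1)/g=O(kL^3)$. By Markov's inequality, its cost exceeds $kL^{3.5}$ with probability $O(L^{-1/2})$. This proves part 1.

**Closeness.** For a random sublist $S$, let $X_u$ be the number of its keys whose views contain $u$. The Chernoff bound, which also holds for sampling without replacement, bounds either tail of $X_u$ at $x$ by
$$\exp\big(-x\ln(x/\mathbb EX_u)+x-\mathbb EX_u\big)\le\exp\big(-(\sqrt x-\sqrt{\mathbb EX_u})^2\big).$$
So, except with probability $2T^4e^{-L}$, every point satisfies $|\sqrt{X_u}-\sqrt{\mathbb EX_u}|\le\sqrt L$. In that case, for all $i$,
$$K_{i+1}\subseteq K_i(S)\subseteq K_{i-1}.$$
Lemma A.1(2) gives
$$\mathrm{TV}\big(\mu_{K_i(S)},\mu_{K_{i+1}}\big)^2\le\ln V_{K_{i-1}}-\ln V_{K_{i+1}}.$$
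Summed over $i$, the right side telescopes to at most $2(\ell+1)$. By Cauchy–Schwarz,
$$\mathbb E_S\,\mathrm{TV}\big(\mathit{Ghost}^F(S),\nu\big)\le2T^4e^{-L}+\sqrt{\frac{2(\ell+1)}{n_0}}=O(L^{-1/2}).$$
This proves part 2. □
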